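\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm,xspace}
\usepackage{algorithm,algorithmic}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Mh}{\widehat{M}}
\newcommand{\Uh}{\widehat{U}}
\newcommand{\Vh}{\widehat{V}}
\newcommand{\At}{\widetilde{A}}
\newcommand{\Bt}{\widetilde{B}}
\newcommand{\algo}{\textsc{SMP-PCA}\xspace}
\newcommand{\prevalgo}{\textsc{LELA}\xspace}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\Var}{Var}

\title{A Short Analysis of Single Pass PCA of Matrix Products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
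The \algo algorithm of Wu, Bhojanapalli, Sanghavi and Dimakis reads two matrices $A$ and $B$ once and returns a rank-$r$ approximation of $A^\top B$. We give a short, self-contained analysis of it, for every rank and with the original sketch size and sample size. The proof tracks the squared Frobenius error in excess of the optimum. This excess is small after the initial SVD, trimming cannot raise it, and each least squares step raises it only by a variance term. The guarantee as originally printed is false, so we prove a corrected one. Unless the zero matrix already meets the printed bound, we obtain that bound whenever $\sigma_{r+1}\le 0.99\,\sigma_r$, and a bound on the residual with no gap assumption. Small counterexamples show that neither proviso can be dropped, and explain our conventions for splitting the sample and for trimming.
\end{abstract}

\section{Introduction}\label{intro}

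Let $A$ and $B$ be matrices so large that we can afford to read them only once, and suppose that we want a rank-$r$ approximation of $M=A^\top B$. Covariance, cross-covariance and co-occurrence matrices all have this form. Wu et al.~\cite{wu} proposed the algorithm \algo for this task. It sketches $A$ and $B$, estimates a random set of entries of $M$ from the sketches and the column norms, and completes the matrix by alternating least squares. Their main result~\cite[Theorem~3.1]{wu} asserts that, with enough sketch rows, samples and iterations, the output $\Mh$ satisfies
\begin{equation}\label{printed}
\|M_r-\Mh\|\le \eta\|M-M_r\|_F+\zeta+\eta\sigma_r^*
\end{equation}
with probability at least $1-\gamma$. Here $M_r$ is the truncated SVD of $M$, $\sigma_i^*$ is the $i$-th singular value of $M$, and $\eta,\zeta>0$ are accuracy parameters.

The only proof we know of is the original one, which builds on the analysis of the two-pass algorithm \prevalgo~\cite{lela}. It has two cases. When the tail $\|M-M_r\|_F$ is small, it shows that the principal angles between the iterates and the singular subspaces of $M$ contract. This is written out for $r=1$; general $r$ and several of the estimates are referred to~\cite{lela}. When the tail is large, it bounds the error of the initial SVD in place of the output.

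Our starting point is that no contraction is needed. Because~\eqref{printed} contains the term $\eta\sigma_r^*$, the initial SVD is already accurate enough. It remains to show that the iterations do little harm, and this follows from Pythagoras' theorem and a second moment computation. Appendix~\ref{related} describes where the ingredients come from.

{\bf Contributions:}
\begin{itemize}
\item We analyze the output of \algo for all ranks at once (Theorem~\ref{main}). There are no principal angles, no perturbation bounds for singular vectors and no cases. We use no lemma of~\cite{wu} or~\cite{lela}. The outside tools are the matrix Bernstein inequality, the Gaussian subspace embedding and classical singular value inequalities.

\item We prove~\eqref{printed} whenever $\sigma^*_{r+1}\le0.99\,\sigma^*_r$ and $\eta\|M-M_r\|_F\le\sigma_1^*$. This includes the whole small tail case, which is the only case in which~\cite{wu} analyzes the output. Our bound holds in the stronger Frobenius norm and without $\zeta$. With no gap assumption we prove $\|M-\Mh\|\le\|M-M_r\|+\eta\|M-M_r\|_F+\eta\sigma_r^*$.

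\item We do not prove~\eqref{printed} for all inputs, because it is false in that generality. Section~\ref{examples} gives a counterexample for each of the two conditions above. It also shows why two details of the algorithm, the splitting of the sample and the trimming threshold, have to be specified with care.
\end{itemize}

\section{Problem setting and algorithms}\label{algorithms}

The input consists of $A\in\R^{d\times n_1}$ and $B\in\R^{d\times n_2}$, with $n=\max\{n_1,n_2\}\ge2$, and a rank $r$ with $\sigma^*_r>0$. We assume that no column is zero, since such columns can be discarded.

{\bf Notations.}
For a matrix $X$, we write $X^i$ for row $i$, $X_j$ for column $j$, and $\sigma_i(X)$ for the $i$-th largest singular value (zero beyond the rank). The subscript $r$ is reserved for a rank-$r$ truncated SVD $X_r$. The spectral norm is $\|X\|$, the Frobenius norm is $\|X\|_F$, and $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$. Logarithms are natural. We put
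\[
F=\|A\|_F\|B\|_F,\qquad \alpha_i=\|A_i\|^2/\|A\|_F^2,\qquad \beta_j=\|B_j\|^2/\|B\|_F^2,
\]
so that $\sum_i\alpha_i=\sum_j\beta_j=1$.

\subsection{\algo}
We recall the algorithm of~\cite{wu}. Its parameters are a sketch size $k$, a sample size $m$ and a number of iterations $T\ge1$.

{\bf Step 1: Sketch.}
Draw $\Pi\in\R^{k\times d}$ with independent $\mathcal N(0,1/k)$ entries. In one pass, compute $\At=\Pi A$, $\Bt=\Pi B$ and all column norms of $A$ and $B$. These determine the matrix $N$ (called $\widetilde M$ in~\cite{wu}) with entries
\begin{equation}\label{defN}
N_{ij}=\|A_i\|\,\|B_j\|\,\frac{\langle\At_i,\Bt_j\rangle}{\|\At_i\|\,\|\Bt_j\|}.
\end{equation}

{\bf Step 2: Sample.}
Let
\[
q_{ij}=m\Big(\frac{\alpha_i}{2n_2}+\frac{\beta_j}{2n_1}\Big),\qquad p_{ij}=\min\Big\{1,\frac{q_{ij}}{2T+1}\Big\}.
\]
Draw independent batches $\Omega_0,\dots,\Omega_{2T}$, each containing every pair $(i,j)$ independently with probability $p_{ij}$. Evaluate $N$ on the sampled pairs.

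{\bf Step 3: Complete.}
Let $S_{ij}=N_{ij}/p_{ij}$ on $\Omega_0$ and $S_{ij}=0$ elsewhere. Take the matrix of the top $r$ left singular vectors of $S$, and trim it by zeroing every row $i$ whose norm exceeds
\begin{equation}\label{threshold}
4\|A_i\|\,\|B\|_F/\sigma_r(S).
\end{equation}
From this start, solve $2T$ alternating weighted least squares problems, one for each remaining batch. The result is $\Mh$. Appendix~\ref{appWAltMin} gives the pseudocode.

{\bf Two conventions.}
First, the pseudocode in~\cite{wu} draws one sample with probabilities $\min\{1,q_{ij}\}$ and partitions it, while the proof there treats each batch as a fresh independent sample. We use independent batches. They can be drawn inside the original sample, because $1-(1-p_{ij})^{2T+1}\le\min\{1,q_{ij}\}$. Our proof also holds for any larger $p_{ij}$, such as $\min\{1,q_{ij}\}$. Second, \cite{wu} does not state a trimming threshold and refers to~\cite{lela}. We use~\eqref{threshold}, which involves only quantities that the algorithm has already computed. With a literal partition, or with the threshold of~\cite{lela}, the bound~\eqref{printed} fails even when $M$ has rank $r$ (Section~\ref{examples}).

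\section{Analysis}\label{analysis}

Conditions~\eqref{dim} and~\eqref{sam} below are exactly those of~\cite[Theorem~3.1]{wu}. As in the proof given there, $\eta$ lies in $(0,1)$.

\begin{theorem}\label{main}
Let $M=A^\top B$, and define
\[
\tilde r=\max\Big\{\frac{\|A\|_F^2}{\|A\|^2},\frac{\|B\|_F^2}{\|B\|^2}\Big\},\qquad
\rho=\frac{\sigma_1^*}{\sigma_r^*},\qquad g=1-\frac{\sigma^*_{r+1}}{\sigma^*_r}.
\]
Let $\eta,\gamma\in(0,1)$ with $\eta\|M-M_r\|_F\le\sigma_1^*$, and put $\Err=\eta\|M-M_r\|_F+\eta\sigma_r^*$. Suppose that $T\ge1$ and
\begin{align}
k&\ge\frac{C_1\|A\|^2\|B\|^2\rho^2r^3}{\|M\|_F^2}\cdot\frac{\max\{\tilde r,2\log n\}+\log(3/\gamma)}{\eta^2},\label{dim}\\
m&\ge\frac{C_2\tilde r^2}{\gamma}\cdot\Big(\frac{\|A\|_F^2+\|B\|_F^2}{\|M\|_F}\Big)^2\cdot\frac{nr^3\rho^2\log(n)\,T^2}{\eta^2},\label{sam}
\end{align}
where $C_1,C_2$ are sufficiently large absolute constants. Then with probability at least $1-\gamma$, the output of \algo satisfies both
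\begin{align}
\|M-\Mh\|&\le\|M-M_r\|+\Err,\label{gapfree}\\
g\,\|M_r-\Mh\|_F&\le\frac{\Err}{100\sqrt r}.\label{gapped}
\end{align}
In particular, if $g\ge1/(100\sqrt r)$, then~\eqref{printed} holds for every $\zeta\ge0$.
\end{theorem}

{\bf Remark 1.} If the hypothesis $\eta\|M-M_r\|_F\le\sigma_1^*$ fails, then the zero matrix satisfies~\eqref{printed}. For any given input, the hypothesis only puts an upper limit on $\eta$.

{\bf Remark 2.} The small tail case of~\cite{wu} is $\|M-M_r\|_F\le\|M_r\|_F/(576\rho r^{1.5})$. There $\|M-M_r\|_F\le\sigma_r^*/576$, so the hypothesis holds, $g\ge575/576$, and we obtain~\eqref{printed}. In the large tail case, the estimate at the end of~\cite[Appendix~C.2]{wu} contains a term $2\|M-M_r\|$ that is missing from~\eqref{printed}. By the triangle inequality, \eqref{gapfree} gives $\|M_r-\Mh\|\le2\|M-M_r\|+\Err$. This is that estimate, for the output of the algorithm in place of the initial SVD.

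{\bf Remark 3.} We do not need the lower bound on $T$ imposed in~\cite{wu}, and the proof does not use the factor $\tilde r^2$ in~\eqref{sam}. On the other hand, the proof does not show that the iterations improve on the initial SVD. It therefore does not recover the guarantee of \prevalgo, which uses exact entries and has no term $\eta\sigma_r^*$.

{\bf Remark 4.} The proof is in Appendix~\ref{mainProof}. It has one lemma for the sketch, one for the initialization and one for a least squares step.

\section{Counterexamples}\label{examples}

The following examples work for any values of $C_1$ and $C_2$. They are not used in the proof of Theorem~\ref{main}. Throughout, $\eta=1/10$ and $\gamma=1/4$. We take $T\ge\log((\|A\|_F+\|B\|_F)/\zeta)$, as~\cite{wu} requires, and then take $m$ so large that~\eqref{sam} holds and every $p_{ij}$ equals one.

{\bf A gap is needed.}
This example applies to every algorithm that sees only $\At$, $\Bt$ and the column norms, so it does not depend on our conventions. Let $r=1$, $\zeta=1/10$, $k=\lceil5C_1/\eta^2\rceil$ and $\tau=1/(4\sqrt k)$. Consider the two inputs
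\[
A=B=(M^\pm)^{1/2},\qquad M^\pm=\begin{pmatrix}1&\pm\tau\\ \pm\tau&1\end{pmatrix},\qquad
(M^\pm)_r=\frac{1+\tau}{2}\begin{pmatrix}1&\pm1\\ \pm1&1\end{pmatrix}.
\]
Both satisfy~\eqref{dim}, and all column norms equal one. The rows of $\At=\Bt$ are independent $\mathcal N(0,M^\pm/k)$ vectors, so the two laws of the sketch have Kullback--Leibler divergence $2k\tau^2/(1-\tau^2)\le2/15$. By Pinsker's inequality their total variation distance is below $1/3$. The two targets $(M^\pm)_r$ are more than $1$ apart in spectral norm. Hence, on one of the inputs, $\|M_r-\Mh\|\ge1/2$ with probability greater than $1/3$. But the right side of~\eqref{printed} is $2\eta+\zeta=0.3$.

{\bf An upper limit on $\eta$ is needed.}
Let $r=1$, $\zeta=1$ and $A=B=\operatorname{diag}(\sqrt2,1,\dots,1)\in\R^{n\times n}$, so that $g=1/2$. The right side of~\eqref{dim} is bounded in $n$, so one value of $k$ serves for all $n$. Here $S=N$, and row $i$ of its top singular vector has size at most $\|N^i\|/\|N\|\le\|A_i\|\|B\|_F/\|N\|$. So nothing is trimmed, and every iterate equals $N_r$. Now $N$ is positive semidefinite with rank at most $k$ and trace $n+1$, which gives $\|\Mh\|\ge n/k$. Since $\|M\|=2$ and $\Err=O(\sqrt n)$, all of~\eqref{printed}, \eqref{gapfree} and~\eqref{gapped} fail for large $n$.

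{\bf A literal partition fails.}
Let $A=B=(1,1,1)\in\R^{1\times3}$, $r=1$, $\zeta=1/2$ and $T=4$. Then $N=M$ is the $3\times3$ all-ones matrix. If its nine entries are partitioned into $2T+1$ equal batches, the last batch has one entry, and the minimum norm solution leaves two rows of $\Mh$ zero. The error is at least $\sqrt6$, while the right side of~\eqref{printed} is $0.8$.

{\bf The threshold of \prevalgo fails.}
The threshold in~\cite{lela} is $4\|M^i\|/\|M\|_F$, and the row bound quoted in~\cite[Appendix~C.2]{wu} is $8\sqrt r\|A_i\|/\|A\|_F$. Let $A=B=\operatorname{diag}(1,\tau)$ and $r=2$. The matrix of left singular vectors is orthogonal, so its second row has norm one. For small $\tau$, trimming at either level removes that row. All minimum norm iterates then have rank at most one, so the error is at least $\sigma_2^*$. This violates~\eqref{printed} for $\zeta=\sigma_2^*/10$.

\section{Conclusion}

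At the sketch size and sample size of~\cite{wu}, the accuracy of \algo follows from two facts: the initial SVD is nearly optimal in Frobenius norm, and weighted least squares nearly preserves this property. Neither fact needs a spectral gap. The gap enters only in the last step, when near optimality is converted into closeness to $M_r$, and there it cannot be avoided.

\begin{thebibliography}{99}

\bibitem{am} D.~Achlioptas and F.~McSherry. Fast computation of low rank matrix approximations. In \emph{STOC}, 2001.

\bibitem{lela} S.~Bhojanapalli, P.~Jain, and S.~Sanghavi. Tighter low-rank approximation via sampling the leveraged element. In \emph{SODA}, 2015. arXiv:1410.3886.

\bibitem{cnw} M.~B. Cohen, J.~Nelson, and D.~P. Woodruff. Optimal approximate matrix product in terms of stable rank. In \emph{ICALP}, 2016. arXiv:1507.02268.

\bibitem{dmm} P.~Drineas, M.~W. Mahoney, and S.~Muthukrishnan. Sampling algorithms for $\ell_2$ regression and applications. In \emph{SODA}, 2006.

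\bibitem{dws} S.~S. Du, Y.~Wang, and A.~Singh. On the power of truncated SVD for general high-rank matrix estimation problems. arXiv:1702.06861, 2017.

\bibitem{gu} M.~Gu. Subspace iteration randomization and singular value problems. \emph{SIAM J. Sci. Comput.}, 37(3), 2015. arXiv:1408.2208.

\bibitem{gsyz} Y.~Gu, Z.~Song, J.~Yin, and L.~Zhang. Low rank matrix completion via robust alternating minimization in nearly linear time. In \emph{ICLR}, 2024. arXiv:2302.11068.

\bibitem{hardt} M.~Hardt. Understanding alternating minimization for matrix completion. In \emph{FOCS}, 2014. arXiv:1312.0925.

\bibitem{jns} P.~Jain, P.~Netrapalli, and S.~Sanghavi. Low-rank matrix completion using alternating minimization. In \emph{STOC}, 2013. arXiv:1212.0467.

\bibitem{lk} B.~W. Larsen and T.~G. Kolda. Practical leverage-based sampling for low-rank tensor decomposition. arXiv:2006.16438, 2020.

\bibitem{lp} Q.~Luan and V.~Y. Pan. Superfast iterative refinement of low rank approximation of a matrix based on ALS method and random sampling. arXiv:1906.04929, 2019.

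\bibitem{sarlos} T.~Sarl\'os. Improved approximation algorithms for large matrices via random projections. In \emph{FOCS}, 2006.

\bibitem{tropp} J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12(4), 2012.

\bibitem{vershynin} R.~Vershynin. Introduction to the non-asymptotic analysis of random matrices. In \emph{Compressed Sensing: Theory and Applications}. Cambridge University Press, 2012.

\bibitem{vulei} V.~Q. Vu and J.~Lei. Minimax sparse principal subspace estimation in high dimensions. \emph{Ann. Statist.}, 41(6), 2013.

\bibitem{wu} S.~Wu, S.~Bhojanapalli, S.~Sanghavi, and A.~G. Dimakis. Single pass PCA of matrix products. In \emph{NIPS}, 2016. arXiv:1610.06656.

\end{thebibliography}

\appendix

\section{Weighted alternating minimization}\label{appWAltMin}

Algorithm~\ref{WAltMin} spells out Step 3. If a least squares problem has several solutions, we take the one of minimum norm. On the event analyzed in Appendix~\ref{mainProof}, all solutions are unique.

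\begin{algorithm}[ht]
\caption{WAltMin~\cite{lela,wu}, with the conventions of Section~\ref{algorithms}}\label{WAltMin}
\begin{algorithmic}[1]
\STATE Compute the truncated SVD $S_r=U^{(0)}\Sigma^{(0)}(V^{(0)})^\top$
\STATE Obtain $\Uh^{(0)}$ from $U^{(0)}$ by zeroing every row $i$ of norm greater than $4F\sqrt{\alpha_i}/\sigma_r(S)$
\FOR{$t=0$ to $T-1$}
\STATE $\Vh^{(t+1)}=\argmin_{V\in\R^{n_2\times r}}\sum_{(i,j)\in\Omega_{2t+1}}p_{ij}^{-1}\big(N-\Uh^{(t)}V^\top\big)_{ij}^2$
\STATE $\Uh^{(t+1)}=\argmin_{U\in\R^{n_1\times r}}\sum_{(i,j)\in\Omega_{2t+2}}p_{ij}^{-1}\big(N-U(\Vh^{(t+1)})^\top\big)_{ij}^2$
\ENDFOR
\STATE {\bfseries Output:} $\Mh=\Uh^{(T)}(\Vh^{(T)})^\top$, in factored form
\end{algorithmic}
\end{algorithm}

\section{Technical Lemmas}\label{technical}

We quote two standard concentration bounds.

\begin{lemma}[Matrix Bernstein, {\cite[Theorem~1.6]{tropp}}]\label{bern}
Let $Y_1,Y_2,\dots$ be finitely many independent, mean zero $d_1\times d_2$ random matrices with $\|Y_l\|\le R$ almost surely. If $\|\sum_l\E Y_lY_l^\top\|\le v$ and $\|\sum_l\E Y_l^\top Y_l\|\le v$, then for $u>0$,
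\[
\Pr\Big[\Big\|\sum_lY_l\Big\|\ge u\Big]\le(d_1+d_2)\exp\Big(\frac{-u^2/2}{v+Ru/3}\Big).
\]
\end{lemma}

\begin{lemma}[Gaussian subspace embedding, see {\cite[Corollary~5.35]{vershynin}}]\label{gauss}
There is an absolute constant $C$ with the following property. Fix a subspace of $\R^d$ of dimension at most $h$, and let $\kappa,\delta\in(0,1)$. If $k\ge C(h+\log(1/\delta))/\kappa^2$, then with probability at least $1-\delta$, all $x,y$ in the subspace satisfy $|\langle\Pi x,\Pi y\rangle-\langle x,y\rangle|\le\kappa\|x\|\|y\|$.
\end{lemma}

We also use the Eckart--Young theorem, Weyl's inequality $\sigma_{i+j-1}(X+Y)\le\sigma_i(X)+\sigma_j(Y)$, and Mirsky's inequality $\sum_i(\sigma_i(X)-\sigma_i(Y))^2\le\|X-Y\|_F^2$; see~\cite[Theorems~1.1, 3.2 and~3.3]{gu}. Two more facts are immediate from the SVD of $Y$. If $Y$ has rank at most $2r$, then for every $G$,
\begin{equation}\label{dual}
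\langle G,Y\rangle\le\sqrt{2r}\,\|G\|\,\|Y\|_F\le2r\,\|G\|\,\|Y\|.
\end{equation}
If $Y$ has rank $r$ and $U$ is an orthonormal basis of its column space, then
\begin{equation}\label{lev}
\|U^i\|\le\|Y^i\|/\sigma_r(Y).
\end{equation}

For a matrix $H$ and a matrix $X$ of rank at most $r$, define the \emph{excess}
\[
\Delta_H(X)=\|H-X\|_F^2-\|H-H_r\|_F^2\ \ge0 .
\]
Parts (a) and (b) of the next lemma are Gu's reverse Eckart--Young theorem~\cite[Theorem~3.4]{gu}, with his proof.

\begin{lemma}\label{excess}
Let $G,H,X,Y$ have the same size, with $\sigma_r(H)>0$ and with $X,Y$ of rank at most $r$. Then:
\begin{itemize}
\item[(a)] $\|H-X\|^2\le\sigma_{r+1}(H)^2+\Delta_H(X)$.
\item[(b)] $(\sigma_r(H)-\sigma_r(X))^2\le\Delta_H(X)$.
\item[(c)] $(1-\theta)\|X-H_r\|_F^2\le\Delta_H(X)$, where $\theta=\sigma_{r+1}(H)/\sigma_r(H)$.
\item[(d)] $\Delta_H(X)-\Delta_H(Y)=\Delta_G(X)-\Delta_G(Y)+2\langle G-H,X-Y\rangle$. In particular,
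\[
\Delta_H(G_r)\le2\langle G-H,G_r-H_r\rangle .
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) Weyl's inequality gives $\sigma_i(H-X)\ge\sigma_{i+r}(H)$. Square and sum over $i\ge2$.

(b) In Mirsky's inequality for $H$ and $X$, keep only the terms with $i\ge r$.

(c) If $\theta=0$, the two sides are equal. Otherwise put $R=H-H_r$ and $D=X-H_r$. The matrix $H_r$ is also a best rank-$r$ approximation of $H_r+R/\theta$. Hence $\|R/\theta-D\|_F^2\ge\|R/\theta\|_F^2$, that is, $2\langle R,D\rangle\le\theta\|D\|_F^2$. Now use $\Delta_H(X)=\|D\|_F^2-2\langle R,D\rangle$.

(d) Expand the squares. For the last claim take $X=G_r$ and $Y=H_r$.
\end{proof}

\section{Proofs}\label{mainProof}

\subsection{Proof overview}

We assume the hypotheses of Theorem~\ref{main} throughout, and begin by restating them in terms of one noise level $\eps$. Put
\[
\eps=\frac{\eta\|M\|_F}{1000\rho r^{3/2}},\qquad s=\frac{m}{6nT},\qquad L=\frac{s\eps^2}{F^2},\qquad \ell=\lceil\tilde r+\log(n/\gamma)\rceil .
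\]
Since $\|M\|_F\le\|M-M_r\|_F+\sqrt r\rho\sigma_r^*$, we have $1000r\eps\le\eta\|M-M_r\|_F/\rho+\eta\sigma_r^*$. Together with $\eta\|M-M_r\|_F\le\sigma_1^*$, this gives
\begin{equation}\label{epsbound}
r\eps\le\Err/1000\qquad\text{and}\qquad r\eps\le\sigma_r^*/500 .
\end{equation}
Take $C_1=C_2=2\cdot10^6K$, where $K\ge200$ is a large absolute constant. As $\|A\|_F^2+\|B\|_F^2\ge2F$, conditions~\eqref{dim} and~\eqref{sam} imply
\begin{equation}\label{budget}
k\ge K\ell\,\|A\|^2\|B\|^2/\eps^2\qquad\text{and}\qquad L\ge KT\log(n)/\gamma .
\end{equation}

For a given batch, let $w_{ij}=1/p_{ij}$ if $(i,j)$ is sampled and $w_{ij}=0$ otherwise. These weights are independent with mean one. Either $p_{ij}=1$, in which case $w_{ij}=1$, or $p_{ij}\ge s(\alpha_i+\beta_j)$. From this, and from Cauchy--Schwarz in~\eqref{defN},
\begin{equation}\label{basic}
\max\big\{|w_{ij}-1|,\ \Var w_{ij}\big\}\le\frac1{s(\alpha_i+\beta_j)},\qquad
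N_{ij}^2\le F^2\alpha_i\beta_j,\qquad \|N^i\|^2\le F^2\alpha_i .
\end{equation}

\begin{lemma}[Sketch]\label{sketch}
With probability at least $1-\gamma/4$, we have $\|N-M\|\le\eps$.
\end{lemma}

For the other two lemmas we fix such a sketch, and write
\[
\Delta=\Delta_N,\qquad\sigma=\sigma_r(N),\qquad\mu=24F^2/\sigma^2 .
\]
Weyl's inequality, \eqref{epsbound} and~\eqref{basic} give $100r\eps\le\sigma\le F$.

\begin{definition}
A matrix $X$ of rank $r$ with $\Delta(X)\le\sigma^2/12$ is \emph{left-good} if an orthonormal basis $U$ of its column space satisfies $\|U^i\|^2\le\mu\alpha_i$ for all $i$. It is \emph{right-good} if an orthonormal basis $V$ of its row space satisfies $\|V^j\|^2\le\mu\beta_j$ for all $j$.
\end{definition}

\begin{lemma}[Initialization]\label{init}
With probability at least $1-2ne^{-L/3}$, we have $\|S-N\|\le\eps$. In that case
\begin{equation}\label{start}
\Delta(S_r)+r\eps^2\le8r\eps\,\sigma_{r+1}(N)+9r\eps^2\le\sigma^2/12,
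\end{equation}
and $X^{(0)}=\Uh^{(0)}\Sigma^{(0)}(V^{(0)})^\top$ is left-good with $\Delta(X^{(0)})\le\Delta(S_r)$.
\end{lemma}

\begin{lemma}[One step]\label{step}
Fix a left-good matrix $X$ and draw a fresh batch. Let $X'$ minimize $\sum_{ij}w_{ij}(N-X')_{ij}^2$ among matrices whose columns lie in the column space of $X$. There is a random variable $\xi\ge0$ with $\E\xi\le12r\eps^2/L$ such that, with probability at least $1-4n^2e^{-L}$, both of the following hold:
\begin{itemize}
\item[(i)] $\Delta(X')\le\Delta(X)+\xi$;
\item[(ii)] if $\Delta(X')\le\sigma^2/12$, then $X'$ is right-good.
\end{itemize}
The same is true with rows and columns, and left and right, exchanged.
\end{lemma}

The theorem follows by summing (i) over the $2T$ steps and applying Lemma~\ref{excess}.

\subsection{Proof of Lemma~\ref{sketch}}

We use the blocking device of Cohen, Nelson and Woodruff~\cite{cnw}. Since $\ell\ge\log n$, a union bound can replace their moment argument.

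\begin{proof}
Group the terms of the SVD of $A$, in decreasing order, into consecutive blocks of $\ell$ terms, so that $A=\sum_bA^{[b]}$. For $b\ge2$ we have $\|A^{[b]}\|^2\le\|A^{[b-1]}\|_F^2/\ell$, so
\[
\sum_b\|A^{[b]}\|^2\le\|A\|^2+\|A\|_F^2/\ell\le2\|A\|^2 .
\]
The blocks have orthogonal row spaces, so Cauchy--Schwarz gives $\sum_b\|A^{[b]}x\|\le\sqrt2\|A\|$ for every unit vector $x$. Split $B=\sum_cB^{[c]}$ in the same way.

Let $\kappa=\eps/(6\|A\|\|B\|)$, which is at most $1/6$ by~\eqref{epsbound}, and let $\delta=\gamma/(8n^2)$. Apply Lemma~\ref{gauss} to the joint column space of each pair $A^{[b]},B^{[c]}$, and to the span of each column of $A$ and of $B$. These are at most $2n^2$ subspaces of dimension at most $2\ell$, and $\log(1/\delta)\le3\ell$. By~\eqref{budget}, for large $K$, all of them are embedded with probability at least $1-\gamma/4$. Then for unit vectors $x$ and $y$,
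\[
|x^\top(\At^\top\Bt-M)y|\le\kappa\sum_{b,c}\|A^{[b]}x\|\,\|B^{[c]}y\|\le2\kappa\|A\|\|B\| .
\]
Moreover $N=D_A\At^\top\Bt D_B$, where $D_A$ and $D_B$ are diagonal with entries $\|A_i\|/\|\At_i\|$ and $\|B_j\|/\|\Bt_j\|$. These entries lie in $[(1+\kappa)^{-1/2},(1-\kappa)^{-1/2}]\subset[1-\kappa,1+\kappa]$. As in~\cite{wu}, write
\[
N-M=D_A(\At^\top\Bt-M)D_B+D_AM(D_B-I)+(D_A-I)M .
\]
Its norm is at most $\big(2(1+\kappa)^2+(1+\kappa)+1\big)\kappa\|A\|\|B\|\le6\kappa\|A\|\|B\|=\eps$.
\end{proof}

\subsection{Proof of Lemma~\ref{init}}

\begin{proof}
{\bf The SVD.} We have $S-N=\sum_{ij}(w_{ij}-1)N_{ij}e_ie_j^\top$. By~\eqref{basic}, each term has norm at most $F/(2s)$. The two variance matrices are diagonal, with entries $\sum_jN_{ij}^2\Var w_{ij}\le F^2/s$ and $\sum_iN_{ij}^2\Var w_{ij}\le F^2/s$. As $\eps\le F$, Lemma~\ref{bern} gives $\|S-N\|\le\eps$ with the stated probability.

On this event, $\|S_r-N_r\|\le\sigma_{r+1}(S)+\eps+\sigma_{r+1}(N)\le2\sigma_{r+1}(N)+2\eps$. By Lemma~\ref{excess}(d) and~\eqref{dual},
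\[
\Delta(S_r)\le2\langle S-N,S_r-N_r\rangle\le8r\eps\,(\sigma_{r+1}(N)+\eps).
\]
This and $r\eps\le\sigma/100$ give~\eqref{start}.

{\bf Trimming.} Write $Y=S_r$ and $\hat\sigma=\sigma_r(S)\ge0.99\sigma$. The matrix $X^{(0)}$ is $Y$ with the trimmed rows set to zero. If row $i$ is trimmed, then
\[
\|Y^i\|\ge\hat\sigma\|(U^{(0)})^i\|>4F\sqrt{\alpha_i}\ge4\|N^i\| .
\]
So zero approximates $N^i$ better than $Y^i$ does:
\[
\|N^i-Y^i\|^2-\|N^i\|^2\ge\tfrac12\|Y^i\|^2\ge\tfrac12\hat\sigma^2\|(U^{(0)})^i\|^2 .
\]
Let $D=U^{(0)}-\Uh^{(0)}$. Summing over the trimmed rows gives
\[
0\le\Delta(X^{(0)})\le\Delta(S_r)-\tfrac12\hat\sigma^2\|D\|_F^2 .
\]
Hence $\Delta(X^{(0)})\le\Delta(S_r)$, and $\|D\|_F^2\le1/5$ by~\eqref{start}. It follows that $(\Uh^{(0)})^\top\Uh^{(0)}=I-D^\top D\succeq\frac45I$. So $X^{(0)}$ has rank $r$ and the same column space as $\Uh^{(0)}$. By~\eqref{lev} applied to $\Uh^{(0)}$, an orthonormal basis $U$ of that space satisfies $\|U^i\|^2\le\frac54\cdot16F^2\alpha_i/\hat\sigma^2\le\mu\alpha_i$.
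\end{proof}

\subsection{Proof of Lemma~\ref{step}}

\begin{proof}
Let $U$ be an orthonormal basis of the column space of $X$. Put
\[
P=UU^\top,\qquad Z=N-PN,\qquad W_j=\operatorname{diag}(w_{1j},\dots,w_{n_1j}),\qquad G_j=U^\top W_jU .
\]
Since $PN$ is the closest matrix to $N$ with columns in this space, $\|Z\|_F\le\|N-X\|_F$.

{\bf The event.} We have $G_j-I=\sum_i(w_{ij}-1)(U^i)^\top U^i$. By~\eqref{basic} and $\|U^i\|^2\le\mu\alpha_i$, each term has norm at most $\mu/s$, and the variance matrix is
\[
\sum_i\Var(w_{ij})\,\|U^i\|^2\,(U^i)^\top U^i\preceq(\mu/s)I .
\]
Here $\mu/s=24\eps^2/(L\sigma^2)\le1/(10L)$, so Lemma~\ref{bern} gives $\|G_j-I\|\le1/2$ except with probability $2re^{-L}$. Since $\mu\ge1$, the same argument applies with the unit vector $(\sqrt{\alpha_i})_i$ in place of $U$. Thus, with probability at least $1-4n^2e^{-L}$,
\begin{equation}\label{event}
G_j\succeq\tfrac12I\qquad\text{and}\qquad\sum_iw_{ij}\alpha_i\le\tfrac32\qquad\text{for all }j .
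\end{equation}

{\bf Proof of (i).} Define $\xi=4\sum_j\|U^\top W_jZ_j\|^2$. On the event~\eqref{event}, the normal equations give
\[
X'_j=UG_j^{-1}U^\top W_jN_j=PN_j+UG_j^{-1}U^\top W_jZ_j .
\]
By Pythagoras' theorem, $\|N-X'\|_F^2=\|Z\|_F^2+\|X'-PN\|_F^2\le\|N-X\|_F^2+\xi$.

{\bf Proof of (ii).} The column $X'_j$ is an orthogonal projection of $N_j$ with respect to the form $x^\top W_jy$. So by~\eqref{basic} and~\eqref{event},
\[
\tfrac12\|X'_j\|^2\le(X'_j)^\top W_jX'_j\le N_j^\top W_jN_j\le F^2\beta_j\sum_iw_{ij}\alpha_i\le\tfrac32F^2\beta_j .
\]
If $\Delta(X')\le\sigma^2/12$, then $\sigma_r(X')\ge\sigma/2$ by Lemma~\ref{excess}(b). By~\eqref{lev} applied to $(X')^\top$, an orthonormal basis $V$ of the row space satisfies $\|V^j\|^2\le12F^2\beta_j/\sigma^2\le\mu\beta_j$.

{\bf Bounding $\E\xi$.} Let $Q$ be the orthogonal projector onto the row space of $PN$. Then $Z(I-Q)=N(I-Q)$. As $NQ$ has rank at most $r$, we get
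\[
\|Z^i\|^2\le\|N^i\|^2+\|(ZQ)^i\|^2,\qquad
\|ZQ\|_F^2=\|Z\|_F^2-\|N-NQ\|_F^2\le\Delta(X).
\]
Since $U^\top Z=0$, the vector $U^\top W_jZ_j=\sum_i(w_{ij}-1)Z_{ij}(U^i)^\top$ is a sum of independent mean zero terms. Using~\eqref{basic},
\[
\frac{\E\xi}{4}=\sum_{ij}\Var(w_{ij})\,Z_{ij}^2\,\|U^i\|^2
\le\frac1s\sum_i\frac{\|U^i\|^2}{\alpha_i}\Big(F^2\alpha_i+\|(ZQ)^i\|^2\Big)
\le\frac{rF^2+\mu\Delta(X)}{s}.
\]
Finally $\mu\Delta(X)\le2F^2$ and $F^2/s=\eps^2/L$, so $\E\xi\le12r\eps^2/L$.

The bounds on $w_{ij}$ and $N_{ij}$ in~\eqref{basic} are symmetric in rows and columns, so the last claim of the lemma follows by transposition.
\end{proof}

\subsection{Proof of Theorem~\ref{main}}

\begin{proof}
{\bf Summing the steps.} Fix a sketch as in Lemma~\ref{sketch}. For $0\le t<T$, let
\[
X^{(2t+1)}=\Uh^{(t)}(\Vh^{(t+1)})^\top,\qquad X^{(2t+2)}=\Uh^{(t+1)}(\Vh^{(t+1)})^\top,
\]
so that $X^{(2T)}=\Mh$. Call $X^{(t)}$ \emph{good} if it is left-good and $t$ is even, or right-good and $t$ is odd. A good iterate has rank $r$, so its factors span its column and row spaces. The next iterate is then obtained from it as in Lemma~\ref{step}, using the batch $\Omega_{t+1}$.

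For $0\le t<2T$, condition on $\Omega_0,\dots,\Omega_t$. If $X^{(t)}$ is good, let $\xi_t$ be the variable from Lemma~\ref{step}, and say that step $t$ fails if (i) or (ii) is false. Otherwise put $\xi_t=0$ and say that the step does not fail. Markov's inequality gives $\sum_t\xi_t\le r\eps^2$ except with probability $24T/L$. Consider the event that this bound holds, that no step fails, and that $\|N-M\|\le\eps$ and $\|S-N\|\le\eps$. Its complement has probability at most
\[
\frac\gamma4+2ne^{-L/3}+8Tn^2e^{-L}+\frac{24T}{L}\le\frac\gamma4+\frac{84T}{L}\le\gamma .
\]
Here we used~\eqref{budget}, which in particular gives $n^2e^{-L/3}\le e^{-L/6}\le6/L$.

On this event $X^{(0)}$ is good by Lemma~\ref{init}. If $X^{(0)},\dots,X^{(t)}$ are good, then (i) and~\eqref{start} give $\Delta(X^{(t+1)})\le\Delta(S_r)+r\eps^2\le\sigma^2/12$, so $X^{(t+1)}$ is good by (ii). By induction,
\begin{equation}\label{key}
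\Delta(\Mh)\le\Delta(S_r)+r\eps^2 .
\end{equation}

{\bf Proof of~\eqref{gapfree}.} By Lemma~\ref{excess}(a), \eqref{key} and~\eqref{start},
\[
\|N-\Mh\|^2\le\sigma_{r+1}(N)^2+8r\eps\,\sigma_{r+1}(N)+9r\eps^2\le(\sigma_{r+1}(N)+4r\eps)^2 .
\]
Since $\|N-M\|\le\eps$, this gives $\|M-\Mh\|\le\sigma^*_{r+1}+6r\eps$. Now apply~\eqref{epsbound}.

{\bf Proof of~\eqref{gapped}.} Put $x=\|\Mh-M_r\|_F$, $y=\|S_r-M_r\|_F$ and $\nu=\sqrt{2r}\,\eps$. We apply parts (c) and (d) of Lemma~\ref{excess} with $H=M$, and bound inner products by~\eqref{dual}. First take $G=S$. As $\|S-M\|\le2\eps$,
\[
gy^2\le\Delta_M(S_r)\le2\langle S-M,S_r-M_r\rangle\le4\nu y,
\]
so $gy\le4\nu$. Next take $G=N$ and use~\eqref{key}:
\[
gx^2\le\Delta_M(\Mh)\le\Delta_M(S_r)+r\eps^2+2\langle N-M,\Mh-S_r\rangle\le4\nu y+\tfrac12\nu^2+2\nu(x+y).
\]
Multiplying by $g\in[0,1]$ gives $(gx)^2\le25\nu^2+2\nu\,gx$. Hence $gx\le7\nu\le10\sqrt r\,\eps$, which is at most $\Err/(100\sqrt r)$ by~\eqref{epsbound}.
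\end{proof}

\section{Related work}\label{related}

{\bf Approximate matrix multiplication:}

The algorithm, the estimator~\eqref{defN} and the conditions on $k$ and $m$ are due to Wu et al.~\cite{wu}. To control the sketch, they quote the stable rank theorem of Cohen et al.~\cite{cnw}. Lemma~\ref{sketch} is their estimate, and its proof is a special case of the argument in~\cite{cnw} followed by the rescaling step in~\cite{wu}. We include it to keep the paper self-contained.

{\bf Low rank approximation:}

Taking the SVD of a reweighted sample of entries goes back to Achlioptas and McSherry~\cite{am}. The sampling distribution, WAltMin, the use of matrix Bernstein for $\|S-N\|$ and the form of the bound~\eqref{gapfree} come from Bhojanapalli et al.~\cite{lela}. They point out in a footnote that the iterations might spoil the initial SVD when the tail is large, and suggest stopping by cross-validation. Lemma~\ref{step} shows that this is unnecessary in our setting.

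We claim no novelty for Lemma~\ref{excess}. Parts (a) and (b) are from~\cite{gu}, part (c) is an analogue for matrices of the curvature lemma for projectors~\cite{vulei}, and part (d) is the usual basic inequality of least squares. See~\cite{dws} for related bounds on the truncated SVD of a perturbed matrix.

{\bf Alternating minimization:}

The analyses in~\cite{jns,hardt,lela,gsyz} show that a principal angle contracts while the iterates stay incoherent. Splitting a sample into independent batches is standard in this line of work~\cite{hardt,gsyz}, and so is the bound~\eqref{lev}. Part (i) of Lemma~\ref{step} follows a different route, the analysis of sampled regression by a subspace embedding and a second moment bound~\cite{dmm,sarlos}. That analysis has been applied to alternating least squares with rows drawn according to the current leverage scores~\cite{lp,lk}. In \algo the sampling probabilities are fixed in advance, so one must show that they remain adequate for every iterate. What we add is that the excess is enough for this. It controls the trimming, it keeps the $r$-th singular value of each iterate large and hence its leverage scores small, and it bounds the variance of the next step.

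\end{document}
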